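\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Differential Games with Diagonally Dominant Costs\\ on General Random Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Fouque \& Ichiba \cite{FFI2} constructed open-loop Nash equilibria for linear-quadratic games on random directed chains and trees whose links are hidden from the players. We treat countable random directed networks of any shape. The costs are quadratic in the control, and weakly diagonally dominant with at most quadratic growth in the states. The interaction weights are dominated by a matrix with bounded row sums. Each player has her own filtration, which is arbitrary when this matrix is deterministic. If the initial states have bounded moments of every order, then on every horizon there is exactly one open-loop Nash equilibrium with bounded moments of every order. We find the exact number of moments that guarantees uniqueness over this class of games. Two moments are not always enough, even for two players. For quadratic costs and a publicly observed network evolving independently of the noise, we solve the stochastic Riccati system by a Catalan expansion. For quadratic costs and constant deterministic weights with finite, possibly unbounded, row sums, an equilibrium with mean-square bounded states always exists. It is unique exactly when the Markov chain of the network does not explode.
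\end{abstract}

\section{Introduction}

In a stochastic differential game on a directed network, each vertex carries a player who steers a diffusion and pays for its distance to the states of her neighbors. The neighbor relation need not be symmetric, and it may be random. This paper asks when such a game has an open-loop Nash equilibrium, when the equilibrium is unique, and what it looks like.

For dense networks, mean field theory provides answers; see Lasry and Lions \cite{LL}, Carmona, Fouque and Sun \cite{CFS}, and Delarue \cite{D} for Erd\H{o}s--R\'enyi graphs. At the sparse end, Feng, Fouque \& Ichiba \cite{FFI1} solved the linear-quadratic game on a directed chain in terms of Catalan functions. In \cite{FFI2} they allowed independent Bernoulli links on a chain, a two-sided chain and a regular tree. Their Theorem~1 solves the Riccati system of the tree by recursion on the depth, which leads to an equilibrium. The players in \cite{FFI2} do not see the links. The links can therefore be averaged out, leaving a deterministic homogeneous network. Uniqueness of the equilibrium is not addressed there.

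More general graphs have been studied since. Closed-loop equilibria of linear-quadratic games are the subject of Lacker and Soret \cite{LS}, Hu, Long and Zhou \cite{HLZ}, and Cirant and Redaelli \cite{CR1}. Niazi and \"Ozg\"uler \cite{NO} consider finite deterministic open-loop games. Three works are closest to ours. Cirant, Jackson and Redaelli \cite{CJR} treat finitely many players under semi-monotonicity conditions. Neuman and Tuschmann \cite{NT} prove existence, uniqueness and exponential locality on locally finite undirected graphs under a contraction condition in $L^2$. Cirant and Redaelli \cite{CR2} prove uniqueness and locality on directed graphs when the cross effects are small enough. If imposed for all horizons, their condition gives a rate that is uniform in the horizon and entails a strong form of displacement monotonicity \cite[Remark 2.4]{CR2}. These three papers allow more general control costs than we do, and all three rest on mean-square estimates.

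Our objective is to solve the game of \cite{FFI2} without the restrictions on the shape of the network, on what the players know, and on the quadratic form of the interaction. We assume weak diagonal dominance, which the costs of \cite{FFI1,FFI2} satisfy with equality. We assume neither monotonicity nor a short horizon. The results are as follows.
\begin{itemize}
\item Under assumptions (A1)--(A3) below, and for initial states with bounded $r$-th moments, $r\ge2$, there is exactly one equilibrium with bounded $r$-th moments as soon as
\begin{equation}\label{threshold}
\gamma_r:=\frac{(r-1)^{r-1}}{r^r}<\lambda .
\end{equation}
Here $\lambda>0$ is an explicit eigenvalue that does not depend on the network. On any horizon, \eqref{threshold} holds for large $r$. We also obtain the optimal rate at which the influence of distant players decays (Theorem~\ref{main}).
\item Condition \eqref{threshold} is sharp. Whenever it fails, the Bernoulli chain of \cite{FFI2}, with suitable link probability and private signals, has a continuum of such equilibria. If $\gamma_r>\lambda$, so does a finite ring (Theorem~\ref{sharp}). Thus no argument that yields uniqueness in $L^2$ can cover our class of games on long horizons.
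\item For quadratic costs on an observed network that has bounded row sums and evolves independently of the noise, the stochastic Riccati system has a unique bounded solution. It is minus a Markov generator and is given by a series built on the Catalan functions (Theorem~\ref{riccati}). Theorem~1 of \cite{FFI2} is the case of a constant regular tree.
\item For quadratic costs and constant deterministic weights with finite row sums, an equilibrium with mean-square bounded states exists. It is unique if and only if the Markov chain with these rates is non-explosive (Theorem~\ref{explosion}).
\end{itemize}

Several ingredients are classical. Diagonal dominance as a route to uniqueness in static games goes back to Gabay and Moulin \cite{GM}, and static coordination on networks with private information is studied by Golub and Morris \cite{GoM}. Our key estimate uses a version of Picone's identity; see \cite{AH}. The signals in the ring example are modeled on Rubinstein's electronic mail game \cite{Ru}. For finite deterministic Riccati equations, global solvability through sign conditions is known from the theory of $M$-matrices \cite{FG}. Theorem~\ref{explosion} uses the argument behind Reuter's explosion criterion \cite{Re}.

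Section~\ref{sec:private} studies the nonlinear game with private information. Section~\ref{sec:observed} solves the linear-quadratic game on an observed network. Section~\ref{sec:frozen} deals with constant weights, including unbounded ones, and computes the asymptotic variance. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains two computations.

\section{Random Network Game with Private Information}\label{sec:private}

\subsection{Setup and Assumptions}

Let $V$ be a finite or countable set of players, and fix $T>0$, $\sigma>0$, $\e>0$ and $c\ge0$. The real-valued state of player $i$ is
\begin{equation}\label{state}
X^i_t=\eta^i_t+A^i_t,\qquad \eta^i_t=\xi^i+\sigma W^i_t,\qquad A^i_t=\int_0^t\alpha^i_s\,\dd s,\qquad 0\le t\le T .
\end{equation}
The $\xi^i$ are square-integrable and the $W^i$ are standard Brownian motions. In this section they may be correlated in any way. Player $i$ has a filtration $(\cG^i_t)$ satisfying the usual conditions; the states need not be adapted to it. She chooses $\alpha^i$ in the Hilbert space $\cH^i$ of $(\cG^i_t)$-progressive processes with $\E\int_0^T|\alpha^i_t|^2\dd t<\infty$, in order to minimize
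\begin{equation}\label{cost}
J^i(\alpha)=\E\Big[\frac12\int_0^T|\alpha^i_t|^2\,\dd t+\int f^i_t(X_t)\,\mu(\dd t)\Big],
\qquad \mu(\dd t):=\e\,\dd t+c\,\delta_T(\dd t).
\end{equation}
Integrals against $\mu$ are over $[0,T]$ unless indicated. Thus $\e f^i_t$ is the running cost and $cf^i_T$ the terminal cost. A profile $\alpha$ is an \emph{open-loop Nash equilibrium} if each $\alpha^i$ minimizes $J^i$ over all of $\cH^i$ when the other controls are held fixed.

The network enters through a $\sigma$-field $\cN$, independent of $(\xi,W)$, and $\cN$-measurable bounds $b_{ij}\ge0$ with
\[
b_{ii}=0,\qquad \sum_jb_{ij}\le1 .
\]
Any other constant bound on the row sums reduces to this one by rescaling $f^i$, $\e$ and $c$. Column sums are unrestricted. Put $|x|_i^2=|x^i|^2+\sum_jb_{ij}|x^j|^2$. The cost $f^i_t(x)$ is a jointly measurable function of $(t,\omega,x)$, defined when $|x|_i<\infty$. It is continuously differentiable in $x^i$, with derivative $F^i_t(x)$. We assume the following for every $i$.
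\begin{itemize}
\item[(A1)] \emph{Growth.} $|f^i_t(x)|\le K(1+|x|_i^2)$ and $|F^i_t(x)|\le K(1+|x|_i)$, with a constant $K$ independent of $i$.
\item[(A2)] \emph{Weak diagonal dominance.} With $\delta=x-y$,
\[
\big(F^i_t(x)-F^i_t(y)\big)\,\delta^i\ \ge\ -|\delta^i|\sum_jb_{ij}\big(|\delta^j|-|\delta^i|\big)^+ .
\]
\item[(A3)] \emph{Information.} If $Z\ge0$ is $\cG^i_T$-measurable, then $\E[Z\mid\cN]$ is $\cG^i_0$-measurable.
\end{itemize}
For $r\ge2$, let $\cA^r$ be the set of profiles in $\prod_i\cH^i$ such that
\[
\sup_i\ \esssup\ \E\Big[\int_0^T|\alpha^i_t|^r\dd t\,\Big|\,\cN\Big]<\infty .
\]

\begin{remark}[Costs]
For a smooth cost depending on finitely many coordinates, integration along the segment from $y$ to $x$ shows that (A2) holds if
\[
|\partial_j\partial_if^i_t|\le b_{ij}\quad(j\ne i),\qquad \partial_i^2f^i_t\ge\sum_{j\ne i}|\partial_j\partial_if^i_t| .
\]
No sign is imposed on the cross derivatives. If $h\in C^2(\mathbb R)$ and $0\le h''\le1$, the mean value theorem gives (A1) and (A2) for
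\[
f^i_t(x)=\sum_jw^{ij}_t\,h(x^i\pm x^j)\qquad\text{and}\qquad
f^i_t(x)=\one_{\{\sum_jb_{ij}=1\}}\,h\Big(x^i-\sum_jb_{ij}x^j\Big).
\]
Here the weights $w^{ij}_t\in[0,b_{ij}]$ are arbitrary measurable processes. The costs of \cite{FFI2} are of these two forms, with $h(x)=x^2/2$.
\end{remark}

\begin{remark}[Information]
If the bounds $b_{ij}$ are deterministic, take $\cN$ trivial. Then (A3) always holds, so the filtrations are arbitrary, and the weights may depend on the noise. For random bounds, (A3) holds when $\cG^i_t$ is generated by a signal $\mathcal S^i\subset\cN$ and a filtration independent of $\cN$. This covers any random graph with finite degrees, independent of $(\xi,W)$, on which players average over their neighbors. An example is a Galton--Watson tree in which each player sees only her own children.
\end{remark}

\subsection{Open-Loop Nash Equilibrium}

Fix $i$ and measurable processes $X^j$, $j\neq i$, with $\E\int\sum_jb_{ij}|X^j|^2\dd\mu<\infty$. Taking $\delta^j=0$ for $j\ne i$ in (A2) shows that $f^i_t$ is convex in $x^i$. Together with (A1), this makes $J^i$ strictly convex, coercive, continuous and G\^ateaux differentiable on $\cH^i$. Player $i$ therefore has a unique best response, characterized by
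\begin{equation}\label{FOC}
\E\Big[\int_0^T\alpha^i_t\dot B_t\,\dd t+\int F^i_t(X_t)B_t\,\mu(\dd t)\Big]=0
\quad\text{for every test process }B .
\end{equation}
A \emph{test process} of player $i$ is a primitive $B=\int_0^\cdot\dot B_s\,\dd s$ with $\dot B\in\cH^i$. By Fubini's theorem, \eqref{FOC} is equivalent to the Pontryagin condition
\begin{equation}\label{pontryagin}
\alpha^i_t=-\E\Big[\int_{[t,T]}F^i_s(X_s)\,\mu(\dd s)\,\Big|\,\cG^i_t\Big]\quad\text{for a.e. }t .
\end{equation}

We now define the eigenvalue in \eqref{threshold}. Let $\kappa$ be the unique root in $(0,\pi/(2T)]$ of $\e\cos(\kappa T)=c\kappa\sin(\kappa T)$, and set
\[
\lambda=\kappa^2/\e,\qquad \psi(t)=\sin(\kappa t),\qquad C_T=\int t\,\mu(\dd t)=\tfrac12\e T^2+cT .
\]
For example, $\lambda=\pi^2/(4\e T^2)$ when $c=0$. Integration by parts gives
\begin{equation}\label{ground}
\int_0^T\dot\psi\,\dot v\,\dd t=\lambda\int\psi v\,\dd\mu
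\quad\text{for every absolutely continuous $v$ with $v(0)=0$.}
\end{equation}
Taking $v=\psi$ and using $\psi(t)^2\le t\int_0^T\dot\psi^2\dd s$, we get $\lambda\ge1/C_T$. Since $\gamma_r\le1/(2r)$ for $r\ge2$, condition \eqref{threshold} holds for all $r\ge2$ with $r>C_T/2$.

The next lemma concerns one player. Its first estimate keeps the full constant $\lambda$ for every exponent $r$. This is what makes large exponents useful.

\begin{lemma}\label{picone}
Let $r\ge2$ and $\Gamma\in\cG^i_0$. Let $D$ be a test process of player $i$ and $\Theta\in L^2(\P\otimes\mu)$, and suppose that
\begin{equation}\label{weak}
\E\int_0^T\dot D\dot B\,\dd t=\E\int\Theta B\,\dd\mu
\end{equation}
for every test process $B$ of player $i$. If $\Theta D\le\zeta|D|$ for a measurable process $\zeta\ge0$, then
\begin{align}
\lambda\,\E\Big[\one_\Gamma\int|D|^r\psi^{2-r}\dd\mu\Big]&\le\E\Big[\one_\Gamma\int\zeta\,|D|^{r-1}\psi^{2-r}\dd\mu\Big],\label{key}\\
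\E\Big[\one_\Gamma\int|D|^r\dd\mu\Big]&\le(1+C_T)^{2r-2}\,\E\Big[\one_\Gamma\int\zeta^r\dd\mu\Big].\label{apriori}
\end{align}
\end{lemma}

\begin{proof}
Let $\chi$ be a deterministic, strictly positive Lipschitz function on $[0,T]$. For $n\ge1$, put
\[
u=D/\chi,\qquad \theta=(|u|\wedge n)^{r-2},\qquad g=\theta u,\qquad B=\chi g=\theta D,\qquad v=\chi ug=\theta D^2/\chi ,
\]
with $\theta=1$ if $r=2$. The process $g$ is a nondecreasing Lipschitz function of $u$ that vanishes at $0$. Hence $\one_\Gamma B$ is a test process, and $\dot u\dot g\ge0$ a.e. Expanding the derivatives gives
\[
\dot D\dot B=(\dot\chi u+\chi\dot u)(\dot\chi g+\chi\dot g)=\dot\chi\dot v+\chi^2\dot u\dot g\ge\dot\chi\dot v .
\]
Testing \eqref{weak} with $\one_\Gamma B$, we obtain
\begin{equation}\label{chi}
\E\Big[\one_\Gamma\int_0^T\dot\chi\dot v\,\dd t\Big]\le\E\Big[\one_\Gamma\int\zeta\theta|D|\,\dd\mu\Big].
\end{equation}

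First take $\chi=\psi+1/n$. By \eqref{ground}, the left side of \eqref{chi} equals $\lambda\E[\one_\Gamma\int(\psi/\chi)\theta D^2\dd\mu]$. As $n\to\infty$, we have $\psi/\chi\uparrow1$ and $\theta\uparrow|D/\psi|^{r-2}$ on $(0,T]$. Monotone convergence gives \eqref{key}.

Next take $\chi(t)=1+\int(t\wedge s)\,\mu(\dd s)$. Then $1\le\chi\le1+C_T$ and $\int_0^T\dot\chi\dot v\,\dd t=\int v\,\dd\mu$. The quantity $I_n=\E[\one_\Gamma\int\theta D^2\dd\mu]$ is finite. Since $\theta\le|D|^{r-2}$, we have $(\theta|D|)^{r/(r-1)}\le\theta D^2$. Thus \eqref{chi} and H\"older's inequality give
\[
I_n\le(1+C_T)\,\E\Big[\one_\Gamma\int\zeta^r\dd\mu\Big]^{1/r}I_n^{(r-1)/r}.
\]
Hence $I_n\le(1+C_T)^r\E[\one_\Gamma\int\zeta^r\dd\mu]$. As $n\to\infty$, $\theta$ increases to $|D/\chi|^{r-2}\ge(1+C_T)^{2-r}|D|^{r-2}$, and \eqref{apriori} follows.
\end{proof}

For a measurable process $A$, define the norm
\[
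\|A\|_r=\esssup\ \E\Big[\int|A|^r\psi^{2-r}\dd\mu\,\Big|\,\cN\Big]^{1/r}.
\]
If $\alpha\in\cA^r$, its primitives satisfy $\sup_i\|A^i\|_r<\infty$, because $|A^i_t|^r\le t^{r-1}\int_0^T|\alpha^i_s|^r\dd s$ and $\psi(t)\ge2\kappa t/\pi$. Set
\[
\rho=\begin{cases}(\gamma_r/\lambda)^{1/r}&\text{if }(r-1)\lambda\le1,\\ (1+\lambda)^{-1}&\text{if }(r-1)\lambda>1.\end{cases}
\]
Under \eqref{threshold} we have $\rho<1$. Call $j$ a neighbor of $i$ if $\P(b_{ij}>0)>0$. Let $\dist(i,j)$ be the least number of steps, each from a player to one of her neighbors, that lead from $i$ to $j$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. Let $r\ge2$ satisfy $\gamma_r<\lambda$, and suppose $\sup_i\E|\xi^i|^r<\infty$.
\begin{itemize}
\item[\rm(i)] The game has exactly one open-loop Nash equilibrium $\alpha$ in $\cA^r$.
\item[\rm(ii)] Let $\tilde\alpha\in\cA^r$ be a profile in which every player $j$ with $\dist(i,j)<n$ plays a best response. Then the primitives satisfy
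\begin{equation}\label{local}
\|A^i-\tilde A^i\|_r\le\rho^{\,n}\sup_j\|A^j-\tilde A^j\|_r .
\end{equation}
\end{itemize}
In particular, if $\sup_i\E|\xi^i|^r<\infty$ for every $r$, then for all $T$, $\e$ and $c$ there is exactly one open-loop Nash equilibrium in $\bigcap_{r\ge2}\cA^r$.
\end{theorem}

\begin{proof}
Throughout, $\Gamma$ ranges over $\cN\cap\cG^i_0$. If $Z\ge0$ is $\cG^i_T$-measurable and $m$ is a constant, then
\begin{equation}\label{cond}
\E[\one_\Gamma Z]\le m\,\P(\Gamma)\ \text{ for all }\Gamma\quad\Longrightarrow\quad\E[Z\mid\cN]\le m\ \text{ a.s.}
\end{equation}
Indeed, (A3) allows the choice $\Gamma=\{\E[Z\mid\cN]>m\}$.

Let $\mathcal X$ be the Banach space of families $A=(A^j)_{j\in V}$ of measurable processes, identified $\P\otimes\mu$-a.e., with finite norm $\sup_j\|A^j\|_r$. For $A\in\mathcal X$, let $\hat\alpha^i$ be the best response of player $i$ to the states $\eta^j+A^j$, $j\ne i$. Denote its primitive by $\Phi(A)^i$.

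\smallskip\noindent\emph{Step 1: $\hat\alpha\in\cA^r$, so $\Phi$ maps $\mathcal X$ into itself.}
Fix $i$. Let $X$ and $X^\circ$ have coordinates $\eta^j+A^j$ for $j\ne i$, and $i$-th coordinates $\eta^i+\Phi(A)^i$ and $\eta^i$ respectively. Put $\zeta=|F^i(X^\circ)|$. By (A1) and Jensen's inequality,
\[
\zeta^r\le C\Big(1+|\eta^i|^r+\sum_jb_{ij}\big(|\eta^j|^r+|A^j|^r\big)\Big).
\]
Condition on $\cN$ and use $\psi^{2-r}\ge1$. This gives $\E[\one_\Gamma\int\zeta^r\dd\mu]\le C'\,\P(\Gamma)$, with $C'$ independent of $i$ and $\Gamma$.

By \eqref{FOC} and convexity in $x^i$, Lemma~\ref{picone} applies to $D=\Phi(A)^i$, $\Theta=-F^i(X)$ and this $\zeta$. By \eqref{apriori}, a bound of the same form holds with $|\Phi(A)^i|$ in place of $\zeta$. By (A1), it then holds with $|F^i(X)|$. Since $\Gamma\in\cG^i_0$, Jensen's inequality in \eqref{pontryagin} gives $\E[\one_\Gamma\int_0^T|\hat\alpha^i_t|^r\dd t]\le C''\P(\Gamma)$. Now apply \eqref{cond}.

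\smallskip\noindent\emph{Step 2: for $A,\tilde A\in\mathcal X$,}
\begin{equation}\label{contract}
\|\Phi(A)^i-\Phi(\tilde A)^i\|_r\le\rho\,m,\qquad m:=\sup\big\{\|A^j-\tilde A^j\|_r:\ j\text{ a neighbor of }i\big\},
\end{equation}
where $m=0$ if $i$ has no neighbor. Put $D=\Phi(A)^i-\Phi(\tilde A)^i$ and subtract the two conditions \eqref{FOC}. By (A2), Lemma~\ref{picone} applies with $\zeta=\sum_jb_{ij}(|A^j-\tilde A^j|-|D|)^+$. Write $a=|D|/\psi$, $y_j=|A^j-\tilde A^j|/\psi$ and $\dd\nu=\psi^2\dd\mu$. Then \eqref{key} reads
\begin{equation}\label{key2}
\lambda\,\E\Big[\one_\Gamma\int a^r\dd\nu\Big]\le\E\Big[\one_\Gamma\sum_jb_{ij}\int a^{r-1}(y_j-a)^+\dd\nu\Big],
\end{equation}
and the left side is finite by Step 1.

For $s\ge1$ and $y\ge0$, the maximum of $a^{r-1}(y-sa)$ over $a\ge0$ is $\gamma_rs^{1-r}y^r$, attained at $a=(r-1)y/(rs)$. Therefore
\[
a^{r-1}(y-a)^+\le(s-1)a^r+\gamma_rs^{1-r}y^r .
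\]
Insert this in \eqref{key2}, condition on $\cN$, and use $\sum_jb_{ij}\le1$. We get
\[
(1+\lambda-s)\,\E\Big[\one_\Gamma\int a^r\dd\nu\Big]\le\gamma_rs^{1-r}m^r\,\P(\Gamma).
\]
Choose $s=\max\{1,(1+\lambda)(r-1)/r\}$. Then $s<1+\lambda$ and $\gamma_rs^{1-r}/(1+\lambda-s)=\rho^r$. Since $\int a^r\dd\nu$ is $\cG^i_T$-measurable, \eqref{cond} gives \eqref{contract}.

\smallskip\noindent\emph{Step 3: conclusion.}
By \eqref{contract}, $\Phi$ is a contraction of $\mathcal X$. By Step 1, its fixed point is the family of primitives of an equilibrium in $\cA^r$. Conversely, the primitives of any equilibrium in $\cA^r$ form a fixed point. This proves (i), and $n$ applications of \eqref{contract} prove (ii). Finally, the sets $\cA^r$ decrease in $r$ and \eqref{threshold} holds for all large $r$. The equilibria obtained for large $r$ therefore coincide, which proves the last assertion.
\end{proof}

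\subsection{Discussion about the Threshold}

Condition \eqref{threshold} cannot be weakened, even for the costs of the random chain in \cite{FFI2}.

\begin{theorem}\label{sharp}
Let $r\ge2$, $T$, $\e$ and $c$ satisfy $\gamma_r\ge\lambda$. There is a game on the directed chain, with $\xi=0$, trivial $\cN$ and costs
\begin{equation}\label{chaincost}
f^i_t(x)=\tfrac12R_i\,(x^i-x^{i+1})^2
\end{equation}
for i.i.d.\ Bernoulli variables $R_i$, that satisfies {\rm(A1)--(A3)} and has a continuum of equilibria in $\cA^r$. If $\gamma_r>\lambda$, there is such a game on a finite ring, with dependent $R_i\in\{0,1\}$.
\end{theorem}

\begin{proof}
A game with costs \eqref{chaincost} satisfies (A1)--(A3) with $b_{i,i+1}=1$. Theorem~\ref{main}, used with a larger exponent, provides an equilibrium $\alpha\in\cA^r$. Suppose that $\cG^i_0$-measurable variables $U_i$, not all zero, satisfy $\sup_i\E|U_i|^r<\infty$ and
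\begin{equation}\label{eigen}
\E\big[R_i(U_{i+1}-U_i)\,\big|\,\cG^i_T\big]=\lambda U_i .
\end{equation}
Replace each $\alpha^i$ by $\alpha^i+sU_i\dot\psi$, where $s\in\mathbb R$. By \eqref{ground}, the left side of \eqref{FOC} changes by
\[
s\,\E\Big[\big(\lambda U_i-R_i(U_{i+1}-U_i)\big)\int\psi B\,\dd\mu\Big]=0 .
\]
Every $s$ thus gives an equilibrium in $\cA^r$, and it remains to construct the $U_i$. Put $p=(r-1)\lambda$, and note that $p\le(1-1/r)^r<1$. In both examples, every player observes $W$ and receives at time $0$ a signal. The links and signals are independent of $W$.

\smallskip\noindent$\bullet$ \emph{The chain.} Let $V=\{0,1,\dots\}$ and $\P(R_i=1)=p$. The signal of player $i$ is $(R_0,\dots,R_{i-1})$. Put
\[
g=1+\lambda/p,\qquad U_i=g^iR_0\cdots R_{i-1},\qquad U_0=1 .
\]
Then $R_i(U_{i+1}-U_i)=(g-1)R_iU_i$, which gives \eqref{eigen}. Since $g=r/(r-1)$, we have $\E U_i^r=(pg^r)^i=(\lambda/\gamma_r)^i\le1$.

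\smallskip\noindent$\bullet$ \emph{The ring.} Let $V=\mathbb Z/N\mathbb Z$ with $N\ge2$. Let $G$ be an integer-valued variable with $\P(G\ge n)=p^n$ for $n\ge0$. The signal $S_i$ of player $i$ is the largest integer $n\le G$ with $n\equiv i \pmod N$. Put
\[
R_i=\one_{\{0\le S_i<G\}},\qquad p_N=\frac{p-p^N}{1-p^N},\qquad g=1+\frac{\lambda}{p_N},\qquad U_i=g^{S_i}\one_{\{S_i\ge0\}} .
\]
On $\{S_i<0\}$ both sides of \eqref{eigen} vanish. For $n\ge0$ with $n\equiv i$, we have $\{S_i=n\}=\{n\le G<n+N\}$, so $\P(R_i=1\mid S_i=n)=p_N$. On $\{R_i=1\}$ we have $S_{i+1}=S_i+1$, and hence $U_{i+1}=gU_i$. This proves \eqref{eigen}. Moreover $U_0\ge1$, and $\E U_i^r\le\E g^{rG}$ is finite if $pg^r<1$. As $N\to\infty$, $pg^r\to\lambda/\gamma_r$. If $\gamma_r>\lambda$, any large $N$ will do.
\end{proof}

\begin{remark}[Two players]
The ring construction works for any $p\in(0,1)$ with $pg^r<1$. Take $N=2$, $r=2$, $\e=1$, $c=0$, $T=4$ and $p=1/4$. Then $g=1+5\pi^2/64<2$, so $pg^2<1$. This two-player linear-quadratic game has a continuum of square-integrable equilibria. By Theorem~\ref{main}, exactly one of them has moments of every order.
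\end{remark}

\begin{remark}[The rate is optimal]
Suppose $\gamma_r<\lambda$, and use the chain construction with $p=\min\{1,(r-1)\lambda\}$ and $g=1+\lambda/p$. Then \eqref{eigen} still holds, and $(\E U_i^r)^{1/r}=\rho^{-i}$. Add $U_i\dot\psi$ to the equilibrium controls of players $0,\dots,n$ only. Players $0,\dots,n-1$ still play best responses, and \eqref{local} is an equality for $i=0$.
\end{remark}

\begin{remark}[Dominance cannot be dropped]
Take two players with $\xi^1=\xi^2=1$ and $f^i_t(x)=\frac12(x^i-\vartheta x^{3-i})^2$, for any $\vartheta>1$. Choose $T$ so that $\lambda=\vartheta-1$. Adding the two conditions \eqref{FOC} with $B=\psi$ would give $2(1-\vartheta)\int\psi\,\dd\mu=0$. Hence this game has no equilibrium.
\end{remark}

\section{Observed Random Network Game}\label{sec:observed}

\subsection{Setup and Assumptions}

From now on the $W^i$ are independent, $\xi$ is independent of $W$, and $\sup_i\E|\xi^i|^2<\infty$. Let $(\cN_t)$ be a filtration satisfying the usual conditions, with $\cN:=\cN_T$ independent of $(\xi,W)$. All players use the filtration $(\cF_t)$ generated by $(\cN_t)$, $\xi$ and $W$. The costs are
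\begin{equation}\label{LQ}
f^i_t(x)=\frac12\sum_{j\ne i}w^{ij}_t\,(x^i-x^j)^2 ,
\end{equation}
where the weights $w^{ij}\ge0$ are $(\cN_t)$-optional and $\sum_{j\ne i}w^{ij}_t\le1$. The network may have cycles, and its evolution need not be Markovian. No time-independent bounds $b_{ij}$ are required. Weights that are only partly observed through $(\cN_t)$, and are jointly with $\cN$ independent of $(\xi,W)$, can be replaced by their optional projections without changing $J^i$.

Let $P_t$ be the stochastic matrix with off-diagonal entries $w^{ij}_t$, and put $L_t=I-P_t$. Then $F^i_t(x)=(L_tx)^i$. Against a profile in $\cA^2$, each $J^i$ is a finite convex quadratic functional, so \eqref{FOC} and \eqref{pontryagin} still characterize best responses. The ansatz $\alpha_t=-\phi_tX_t$ leads to the backward stochastic Riccati system
\begin{equation}\label{BSRE}
\phi_t=\E\Big[\int_{[t,T]}L_s\,\mu(\dd s)-\int_t^T\phi_s^2\,\dd s\,\Big|\,\cN_t\Big].
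\end{equation}
Here $\phi_s^2$ is the matrix square. Conditional expectations are taken entrywise, in their optional versions. We use the norm $\|\phi\|=\sup_i\sum_j|\phi^{ij}|$ and call a solution \emph{bounded} if $\|\phi_t\|$ is bounded by a constant. Identities between processes hold almost surely for each $t$.

\subsection{Open-Loop Nash Equilibrium}

We solve \eqref{BSRE} with the Catalan functions of \cite{FFI1}. Let $\varphi\ge0$ solve $\dot\varphi=\varphi^2-\e$, $\varphi(T)=c$. Put $e(t,s)=\exp(-2\int_t^s\varphi(u)\,\dd u)$ and
\begin{equation}\label{qk}
q_1(t)=\int_{[t,T]}e(t,s)\,\mu(\dd s),\qquad q_k(t)=\int_t^Te(t,s)\sum_{l=1}^{k-1}q_l(s)q_{k-l}(s)\,\dd s\quad(k\ge2).
\end{equation}
In the notation of \cite{FFI1}, $\varphi=\phi^0$ and $q_k=-\phi^k$. The sum rule and the stationary values in the next lemma appear in \cite{FFI1,FFI2}. We include a proof because we need convergence in $\ell^1$.

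\begin{lemma}\label{catalan}
We have $q_k\ge0$ and $\sum_{k\ge1}q_k=\varphi$. Define $\bar q_k=\frac1k\binom{2k-2}{k-1}2^{1-2k}$, so that $\sum_{k\ge1}\bar q_kz^k=1-\sqrt{1-z}$. Then $\sum_k|q_k(t)-\sqrt\e\,\bar q_k|\to0$ as $T-t\to\infty$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:catalan}.
\end{proof}

The matrix analogue of \eqref{qk} is
\begin{equation}\label{Qk}
Q^{(1)}_t=\E\Big[\int_{[t,T]}e(t,s)P_s\,\mu(\dd s)\,\Big|\,\cN_t\Big],\qquad
Q^{(k)}_t=\E\Big[\int_t^Te(t,s)\sum_{l=1}^{k-1}Q^{(l)}_sQ^{(k-l)}_s\,\dd s\,\Big|\,\cN_t\Big].
\end{equation}
In the next statement, $\dist$ refers to the graph in which $j$ is a neighbor of $i$ unless $w^{ij}\equiv0$.

\begin{theorem}\label{riccati}
In the setting of this section, the following hold for every horizon $T$.
\begin{itemize}
\item[\rm(i)] The system \eqref{BSRE} has a unique bounded solution, namely
\begin{equation}\label{expansion}
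\phi_t=\sum_{k\ge1}\big(q_k(t)I-Q^{(k)}_t\big).
\end{equation}
The matrix $Q^{(k)}_t$ is nonnegative and each of its rows sums to $q_k(t)$. Thus $-\phi_t$ is a Markov generator.
\item[\rm(ii)] The game has exactly one open-loop Nash equilibrium in $\cA^2$. It is $\alpha_t=-\phi_tX_t$, and it satisfies $\E[|X^i_t|^2\mid\cN]\le\sup_j\E|\xi^j|^2+\sigma^2t$.
\item[\rm(iii)] For all $i\in V$ and $n\ge0$,
\[
\sum_{j:\ \dist(i,j)>n}|\phi^{ij}_t|\le\sum_{k>n}q_k(t),
\]
with equality for the infinite directed chain $w^{i,i+1}\equiv1$.
\item[\rm(iv)] If $P_t=P$ does not depend on $t$, then $\phi_t=\sum_{k\ge1}q_k(t)(I-P^k)$.
\end{itemize}
\end{theorem}

\begin{proof}
Compare \eqref{Qk} with \eqref{qk} and argue by induction on $k$. The matrix $Q^{(k)}_t$ is nonnegative, its rows sum to $q_k(t)$, and its $(i,j)$ entry vanishes when $\dist(i,j)>k$. If $P_t=P$ for all $t$, then $P$ is $\cN_0$-measurable and $Q^{(k)}_t=q_k(t)P^k$. So (iii) and (iv) follow from (i).

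\smallskip\noindent\emph{The Riccati system.} By Lemma~\ref{catalan}, the rows of $Q_t=\sum_kQ^{(k)}_t$ sum to $\varphi(t)$. Summing \eqref{Qk} by monotone convergence gives
\[
Q_t=\E\Big[\int_{[t,T]}e(t,s)\big(P_s\,\mu(\dd s)+Q_s^2\,\dd s\big)\,\Big|\,\cN_t\Big].
\]
Substitute $e(t,s)=1-\int_t^s2\varphi(u)e(u,s)\,\dd u$. Fubini's theorem and the tower property yield
\[
Q_t=\E\Big[\int_{[t,T]}P_s\,\mu(\dd s)+\int_t^T\big(Q_s^2-2\varphi(s)Q_s\big)\dd s\,\Big|\,\cN_t\Big].
\]
Since $\varphi(t)=\mu([t,T])-\int_t^T\varphi(s)^2\dd s$, the matrix $\phi_t=\varphi(t)I-Q_t$ solves \eqref{BSRE}, and $\|\phi_t\|\le2\varphi(t)$. If $\tilde\phi$ is another bounded solution, then $\|\phi_s^2-\tilde\phi_s^2\|\le C\|\phi_s-\tilde\phi_s\|$. Iterating \eqref{BSRE} gives $\|\phi_t-\tilde\phi_t\|\le C^{n+1}(T-t)^n/n!$ for all $n$, so $\tilde\phi=\phi$. This proves (i).

\smallskip\noindent\emph{The forward equation.} For a random vector $Z=(Z^i)_{i\in V}$, put $\langle Z\rangle=\sup_i\esssup\E[|Z^i|^2\mid\cN]^{1/2}$. For an $\cN$-measurable matrix $H$,
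\begin{equation}\label{norms}
\langle HZ\rangle\le\big(\esssup\|H\|\big)\langle Z\rangle,\qquad \big\langle\E[Z\mid\cF_t]\big\rangle\le\langle Z\rangle .
\end{equation}
The first bound is the conditional Minkowski inequality. The second follows from Jensen's inequality, because independence gives $\E\big[\E[|Z^i|^2\mid\cF_t]\,\big|\,\cN\big]=\E[|Z^i|^2\mid\cN_t]$.

By Picard iteration, the equation $X_t=\eta_t-\int_0^t\phi_sX_s\,\dd s$ has a unique solution with $\sup_t\langle X_t\rangle<\infty$, and this solution is adapted. Conditionally on $\cN$, variation of constants gives
\begin{equation}\label{voc}
X_t=\Pi_{t,0}\,\xi+\sigma\int_0^t\Pi_{t,s}\,\dd W_s,\qquad
\Pi_{t,s}=e^{-\int_s^t\varphi}\sum_{n\ge0}\int_{s<u_1<\dots<u_n<t}Q_{u_n}\cdots Q_{u_1}\,\dd u ,
\end{equation}
where the term $n=0$ is $I$. The matrix $\Pi_{t,s}$ is stochastic, since the rows of the $n$-th term sum to $(\int_s^t\varphi)^n/n!$. This gives the moment bound in (ii), and shows that $-\phi X\in\cA^2$.

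\smallskip\noindent\emph{Verification and uniqueness.} Let $\alpha$ be any profile for which $\langle\alpha_t\rangle$ is essentially bounded in $t$, and let $X$ now denote its state. By \eqref{BSRE}, $\phi^{ij}_t-\int_0^t(\phi_s^2-\e L_s)^{ij}\dd s$ is a bounded $(\cN_t)$-martingale. By independence, it is also an $(\cF_t)$-martingale and has zero bracket with $W^j$. Apply the product rule to $\phi^{ij}X^j$. The local martingale part is a martingale, since $\phi^{ij}$ is bounded and $\E\sup_t|X^j_t|^2<\infty$. Take conditional expectations and sum over $j$; the series converge absolutely in $L^1$, by conditioning on $\cN$. Using $\phi_T=cL_T$, we obtain
\begin{equation}\label{product}
\phi_tX_t=\E\Big[\int_{[t,T]}L_sX_s\,\mu(\dd s)-\int_t^T\phi_s\big(\phi_sX_s+\alpha_s\big)\dd s\,\Big|\,\cF_t\Big].
\end{equation}
For $\alpha=-\phi X$ this is \eqref{pontryagin}, so that profile is an equilibrium.

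Conversely, let $\alpha\in\cA^2$ be an equilibrium. Then $\sup_t\langle X_t\rangle<\infty$. By \eqref{pontryagin} and \eqref{norms}, $\langle\alpha_t\rangle$ is essentially bounded, so \eqref{product} applies. Adding \eqref{pontryagin} and \eqref{product} shows that $D=\alpha+\phi X$ satisfies
\[
D_t=-\E\Big[\int_t^T\phi_sD_s\,\dd s\,\Big|\,\cF_t\Big]\quad\text{for a.e. }t .
\]
By \eqref{norms} and iteration, $\langle D_t\rangle\le C^{n+1}(T-t)^n/n!$ for every $n$ and a.e.\ $t$. Hence $\alpha=-\phi X$, and the forward equation determines $X$.
\end{proof}

\begin{remark}
In the tree game of \cite{FFI2} the links are hidden. Its first-order conditions are those of \eqref{LQ} with weight $1/M$ on each of the $M$ children, and with $\e$ and $c$ multiplied by $1-(1-p)^M$. Part (iv) gives $\phi^{ij}_t=-q_k(t)M^{-k}$ when $j$ lies $k\ge1$ generations below $i$. This is the dependence on depth alone proved in \cite[Theorem 1]{FFI2}, and part (ii) adds uniqueness of the equilibrium. The same formula (iv), with the realized matrix $P$, solves the game in which the players see the links.
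\end{remark}

\section{Frozen Network Game}\label{sec:frozen}

We keep the costs \eqref{LQ}, now with constant deterministic weights $w^{ij}$, and the players observe $\xi$ and $W$. The weights may be the means of hidden links, as in \cite{FFI2}, or one realization of an observed network.

\subsection{Open-Loop Nash Equilibrium for Unbounded Weights}

Here we assume only that $d_i:=\sum_{j\ne i}w^{ij}$ is finite for each $i$. Call a profile \emph{bounded} if $\sup_i\E\int|X^i|^2\dd\mu<\infty$. Against such a profile the costs are finite and \eqref{FOC} characterizes best responses. Consider the continuous-time Markov chain on $V$ with jump rates $w^{ij}$. Let $\tau_n$ be its $n$-th jump time, equal to $\infty$ if there is no such jump, and let $\tau_\infty=\lim_n\tau_n$. The chain is \emph{non-explosive} if $\tau_\infty=\infty$ almost surely from every starting point.

\begin{theorem}\label{explosion}
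For every horizon $T$, a bounded open-loop Nash equilibrium exists. It is the only bounded one if the chain is non-explosive. Otherwise there is a continuum of bounded equilibria.
\end{theorem}

\begin{proof}
Consider the weights $w^{ij}\one_{\{d_i\le n\}}$. Divide them by $n$ and multiply $\e$ and $c$ by $n$. Theorem~\ref{riccati} then gives an equilibrium $\alpha^{(n)}$ of this truncated game. Its states have second moments at most $C_0=\sup_j\E|\xi^j|^2+\sigma^2T$, whatever the value of $n$. By \eqref{pontryagin}, $\E|\alpha^{(n),i}_t|^2\le4C_0d_i^2\mu([0,T])^2$ for a.e.\ $t$.

Along a diagonal subsequence, $\alpha^{(n),i}$ converges weakly in $\cH^i$ for every $i$. The states converge weakly in $L^2(\P\otimes\mu)$, so the limit profile is bounded. For $n\ge d_i$, the condition \eqref{FOC} of player $i$ involves her untruncated weights. It is linear, and it passes to the limit by dominated convergence in the sum over $j$. The limit is therefore an equilibrium.

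Let $D^i$ be the difference of the states in two bounded equilibria, and put $m_i=\E\int|D^i|^2\dd\mu$. Subtract the two conditions \eqref{FOC} and test with $B=D^i$. This gives
\[
\frac{m_i}{C_T}\le\E\int_0^T|\dot D^i|^2\dd t=\sum_jw^{ij}\,\E\int D^i(D^j-D^i)\,\dd\mu\le\frac12\sum_jw^{ij}(m_j-m_i).
\]
With $\vartheta=2/C_T$, we get $m_i\le\sum_jw^{ij}m_j/(\vartheta+d_i)$. The coefficient $w^{ij}/(\vartheta+d_i)$ is the expectation of $e^{-\vartheta\tau_1}$ on the event that the chain started at $i$ first jumps to $j$. By iteration, $m_i\le\E_i[e^{-\vartheta\tau_n}]\sup_jm_j$. If the chain is non-explosive, this tends to $0$, and the two equilibria coincide.

If the chain explodes, then $h_i=\E_i[e^{-\lambda\tau_\infty}]\in[0,1]$ is not identically zero. Conditioning on the first jump gives $\sum_jw^{ij}(h_j-h_i)=\lambda h_i$. By \eqref{ground}, adding $sh_i\dot\psi$ to each $\alpha^i$ preserves \eqref{FOC} for every $s\in\mathbb R$. It also preserves boundedness.
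\end{proof}

\begin{remark}
On a directed chain with weights $w^{i,i+1}=a_i>0$, uniqueness holds exactly when $\sum_i1/a_i=\infty$. On a Galton--Watson tree with weight $1$ on each child, the degrees met by the chain are i.i.d.\ until it reaches a leaf, so it does not explode. For every offspring law on $\{0,1,\dots\}$, almost every realization of the tree thus has a unique bounded equilibrium.
\end{remark}

\subsection{Stationary Solution and Catalan Markov Chain}

Return to $d_i\le1$, and take $\e=\sigma=1$ and $\xi=0$. By Lemma~\ref{catalan} and Theorem~\ref{riccati}(iv), as $T\to\infty$,
\[
\phi_t\longrightarrow\bar\phi:=\sum_{k\ge1}\bar q_k(I-P^k)=\sqrt{I-P}
\]
in norm, uniformly for $t$ in bounded sets. By Gronwall's inequality, $\Pi_{t,s}\to e^{-(t-s)\bar\phi}$ in the same sense. By \eqref{voc}, each equilibrium state converges in $L^2$ to the corresponding coordinate of
\[
\bar X_t=\int_0^te^{-(t-s)\bar\phi}\,\dd W_s .
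\]
The generator $-\bar\phi$ extends the Catalan Markov chain of \cite{FFI1} to a general network. At rate one, this chain draws $k$ with probability $\bar q_k$ and makes $k$ steps according to $P$.

\begin{prop}\label{variance}
Let $Z$ and $Z'$ be independent discrete-time Markov chains with transition matrix $P$, both started at $i$. Then
\begin{equation}\label{var}
v_i:=\lim_{t\to\infty}\operatorname{Var}(\bar X^i_t)=\sum_{m,n\ge0}\bar q_{m+n+1}\,\P(Z_m=Z'_n).
\end{equation}
In particular:
\begin{itemize}
\item[\rm(a)] if the network has no directed cycle and $d_j=1$ for all $j$, then $1/2\le v_i\le1/\sqrt2$;
\item[\rm(b)] on the $M$-ary tree with weights $1/M$, $v_i=\big(2+2\sqrt{1-1/M}\,\big)^{-1/2}$;
\item[\rm(c)] on $\mathbb Z$ with $w^{j,j+1}=a$ and $w^{j,j-1}=1-a$, $v_i$ is finite if and only if $a\ne1/2$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix~\ref{app:variance}.
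\end{proof}

The value $1/\sqrt2$ found in \cite{FFI1} for the directed chain is therefore the largest possible among the networks in (a).

\section{Conclusion}\label{sec:conclusion}

For games satisfying (A1)--(A3), the shape of the network plays no role in well-posedness. What matters is integrability: condition \eqref{threshold} is necessary and sufficient for all such games with bounded $r$-th initial moments to have exactly one equilibrium in $\cA^r$. For quadratic costs on an observed network independent of the noise, second moments suffice, and the Catalan functions of the directed chain govern the feedback on every network with bounded row sums. For constant deterministic weights, explosion is the only obstruction to uniqueness of the bounded equilibrium. The proofs use the quadratic control cost in an essential way. General convex control costs and closed-loop equilibria are not treated here.

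\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma \ref{catalan}}\label{app:catalan}

Nonnegativity is clear from \eqref{qk}. Writing $\dot\varphi=2\varphi\cdot\varphi-(\varphi^2+\e)$ and integrating, we get
\begin{equation}\label{varphi}
\varphi(t)=q_1(t)+\int_t^Te(t,s)\varphi(s)^2\,\dd s .
\end{equation}
The partial sums $S_n=q_1+\dots+q_n$ satisfy $S_n(t)\le q_1(t)+\int_t^Te(t,s)S_{n-1}(s)^2\dd s$. By induction, $S_n\le\varphi$. By monotone convergence, their limit is a bounded solution of the integral equation \eqref{varphi}, with the kernel $e$ held fixed. Gronwall's inequality shows that it equals $\varphi$.

Regard all these functions as functions of $T-t$. Then $\varphi'=\e-\varphi^2$ with initial value $c$, so $\varphi\to\sqrt\e$. Moreover
\[
q_1'=-2\varphi q_1+\e,\qquad q_k'=-2\varphi q_k+\sum_{l=1}^{k-1}q_lq_{k-l}\quad(k\ge2).
\]
By induction, each $q_k$ has a limit $\sqrt\e\,a_k$, where $a_1=1/2$ and $2a_k=\sum_{l=1}^{k-1}a_la_{k-l}$. The function $S(z)=1-\sqrt{1-z}$ satisfies $2S=z+S^2$, so $a_k=\bar q_k$. Finally, $\sum_kq_k=\varphi\to\sqrt\e=\sum_k\sqrt\e\,\bar q_k$, and Scheff\'e's lemma gives convergence in $\ell^1$. \qed

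\subsection{Proof of Proposition \ref{variance}}\label{app:variance}

Write $e^{-t\sqrt{1-z}}=e^{-t}e^{tS(z)}=\sum_m\pi_m(t)z^m$. The coefficients are nonnegative and sum to one, and $e^{-t\bar\phi}=\sum_m\pi_m(t)P^m$. By the It\^o isometry,
\[
v_i=\sum_{m,n\ge0}\P(Z_m=Z'_n)\int_0^\infty\pi_m(t)\pi_n(t)\,\dd t .
\]
For distinct $y,z\in[0,1)$,
\[
\sum_{m,n}y^mz^n\int_0^\infty\pi_m\pi_n\,\dd t=\frac1{\sqrt{1-y}+\sqrt{1-z}}=\frac{S(z)-S(y)}{z-y}=\sum_{m,n}\bar q_{m+n+1}\,y^mz^n .
\]
Comparing coefficients proves \eqref{var}. For the examples, note that $\bar q_{k+1}/\bar q_k=(2k-1)/(2k+2)<1$, and that for $0<x\le1$,
\begin{equation}\label{odd}
\sum_{k\ge0}\bar q_{2k+1}x^{2k}=\frac{S(x)-S(-x)}{2x}=\big(2+2\sqrt{1-x^2}\,\big)^{-1/2}.
\end{equation}

\noindent(a) The term $m=n=0$ gives $v_i\ge1/2$. Neither chain visits a vertex twice, and the two chains visit their common vertices in the same order. List the pairs $(m,n)$ with $Z_m=Z'_n$ in that order, starting from index $0$. The pair of index $k$ has $m,n\ge k$. Hence $v_i\le\sum_k\bar q_{2k+1}=1/\sqrt2$, by \eqref{odd}.

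\smallskip\noindent(b) Here $\P(Z_m=Z'_n)=M^{-m}\one_{\{m=n\}}$. Apply \eqref{odd} with $x=M^{-1/2}$.

\smallskip\noindent(c) If $a\ne1/2$, the expected number of visits of $Z'$ to any site is at most $1/|2a-1|$. Since $\bar q_{m+n+1}\le\bar q_{m+1}$ and $\sum_m\bar q_{m+1}=1$, we get $v_i\le1/|2a-1|$. If $a=1/2$, symmetry gives $\P(Z_m=Z'_n)=\P(Z_{m+n}=i)$, so
\[
v_i=\sum_{k\ge0}(2k+1)\,\bar q_{2k+1}\binom{2k}{k}4^{-k}.
\]
By Stirling's formula the $k$-th term is of order $k\cdot k^{-3/2}\cdot k^{-1/2}=1/k$, and the series diverges. \qed

\end{document}
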